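\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]

\newcommand{\calR}{\mathcal{R}}
\newcommand{\Op}{\textsc{Op}}
\newcommand{\Add}{\textsc{Add}}
\newcommand{\Remove}{\textsc{Remove}}
\newcommand{\Swap}{\textsc{Swap}}
\newcommand{\RR}{\mbox{$\calR$-\textsc{Op}}-\textsc{Robustness-Radius}}
\newcommand{\CT}{\textsc{Clique-Tie}}
\newcommand{\GCT}{\textsc{Guarded-Clique-Tie}}
\newcommand{\np}{\mathrm{NP}}
\newcommand{\conp}{\mathrm{coNP}}
\newcommand{\fplog}{\mathrm{FP}^{\mathrm{NP}[\log]}}
\newcommand{\thetatwo}{\Theta_2^p}
\newcommand{\score}{\mathrm{score}}
\newcommand{\loss}{\mathrm{loss}}
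\newcommand{\light}{\mathrm{light}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\rad}{\mathrm{rad}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\rnd}[1]{\lfloor #1\rfloor_\Gamma}

\title{The Exact Complexity of the Robustness Radius\\ for Concave Thiele Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We study the robustness radius of an approval election, i.e., the
  least number of approvals that have to be added, removed, or swapped
  to change its set of winning committees. Faliszewski, Gawron, and
  Kusek proved that deciding if the radius is at most a given number
  is $\np$-hard for unit-decreasing Thiele rules, such as PAV and
  Chamberlin--Courant, and left membership in $\np$ open. We show that
  for every concave Thiele rule other than Approval Voting, and for
  each of the three operations, computing the radius is
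  $\fplog$-complete. The upper bound holds even though such rules can
  have exponentially many scores. The decision problem is in
  $\thetatwo$, is complete for this class under randomized reductions,
  and is not in $\np$ unless the polynomial hierarchy collapses. Under
  deterministic reductions it is equivalent to testing if a graph has
  two maximum cliques, except for adding approvals under rules with a
  zero weight, where it is equivalent to an explicit variant of that
  problem.
\end{abstract}

\section{Introduction}

In an approval-based multiwinner election each voter lists the
candidates that he or she finds acceptable, and a voting rule turns
these lists into a committee of a prescribed size. The committee may
be a council, a shortlist, or a range of products. In each of these
applications some approvals get lost or misplaced, so one would like
to know how many such errors the outcome can survive. Bredereck et
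al.~\cite{bre} called this quantity the robustness radius and studied
it for ordinal elections. Faliszewski, Gawron, and Kusek~\cite{fgk}
carried the notion over to approval elections. We determine its
complexity for a class of rules for which their work gives only a
lower bound.

\subsection{Robustness in Multiwinner Elections}

There are three kinds of elementary errors: an approval can be added
to a vote, removed from a vote, or moved between two candidates within
a vote (a swap). For each kind, the \textsc{Robustness Radius} problem
asks if at most $B$ errors can change the set of winning committees.

If a rule outputs a single committee in polynomial time, then this
problem is in $\np$, because we can guess the errors and rerun the
rule. For rules that are hard to compute the last step is not
available. Faliszewski et al.~\cite[Theorem~4.7]{fgk} proved
$\np$-hardness for a large family of such rules, and they pointed out
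that it is unclear whether the problem is $\np$-complete, even for the
two best-known members of the family.

\subsection{Multiwinner Voting Rules}

Under a Thiele rule, a voter gains $\omega_j$ points from the $j$-th
committee member that he or she approves, and the committees with the
most points win. The rule is \emph{concave} if
$1=\omega_1\ge\omega_2\ge\cdots\ge0$. Approval Voting (AV) has all
weights equal to $1$, Proportional Approval Voting (PAV) has
$\omega_j=1/j$, and the Chamberlin--Courant rule (CC) has $\omega_j=0$
for $j\ge2$. The hardness theorem of Faliszewski et al.\ concerns
\emph{unit-decreasing} rules, i.e., concave rules with $\omega_2<1$.
For background on these rules, see the book of Lackner and
Skowron~\cite{ls}.

\subsection{Our Results}

Table~\ref{tab:results} gives an overview. The following statements
hold for every concave Thiele rule other than AV (with rational,
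polynomial-time computable weights) and for each of the three
operations.

First, computing the robustness radius is complete for $\fplog$, the
class of functions computable in polynomial time with logarithmically
many queries to $\np$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
For unit-decreasing rules, hardness holds even if no voter approves
more than two candidates.

The main difficulty is the upper bound. It is easy for CC, where the
optimal score is a small integer that binary search finds quickly. PAV
scores, however, have a common denominator exponential in the
committee size $k$, and binary search takes $\Omega(k)$ queries. Other
rules have weights of many different orders of magnitude. We prove
that in every election either a single operation changes the result,
or the winning committees are separated from the losing ones by an
easily computable key of logarithmic length (Theorem~\ref{thm:rank}).
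This lets us compute the radius without finding the optimal score.

Second, the decision problem belongs to $\thetatwo$ and is complete
for this class under randomized reductions, already for $B=1$. Unless
the polynomial hierarchy collapses, it is not in $\np$, and no
constant number of $\np$ queries suffices to solve it
(Corollary~\ref{cor:notnp}). This answers the question of Faliszewski
et al.

Third, we identify the decision problem up to deterministic many-one
reductions (Theorem~\ref{thm:degree}). For removing and swapping
approvals it is equivalent to \CT{}, the problem of testing if a graph
has at least two maximum cliques. The same is true for adding
approvals if all the weights are positive. In the remaining case,
which includes CC, it is equivalent to a variant of \CT{} that is both
$\np$-hard and $\conp$-hard.

We do not prove that the decision problem is $\thetatwo$-hard under
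deterministic many-one reductions. By our third result, doing so for
PAV is equivalent to answering positively a long-standing question
about unique maximum cliques (see below). Deciding which of two
elections is more robust is $\thetatwo$-complete in the usual,
deterministic sense (Corollary~\ref{cor:compare}).

\begin{table}[t]
  \centering
  \caption{Complexity of the robustness radius for concave Thiele
    rules. The result for AV is due to Faliszewski et
    al.~\cite{fgk}, who also showed $\np$-hardness for the
    unit-decreasing rules in the other two rows. The last two columns
    name a problem that is many-one equivalent to the decision
    problem.}
  \label{tab:results}
  \footnotesize
  \begin{tabular}{l|c|cc}
    \toprule
    & computing & \multicolumn{2}{c}{decision problem}\\
    rule & the radius & adding & removing, swapping\\
    \midrule
    AV & FP & in P & in P\\
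    other, weights positive (e.g., PAV) & $\fplog$-com. & \CT & \CT\\
    some weight zero (e.g., CC) & $\fplog$-com. & \GCT & \CT\\
    \bottomrule
  \end{tabular}
\end{table}

\subsection{Related Work}

The closest work is that of Faliszewski et al.~\cite{fgk}, whose
result on Thiele rules goes back to a conference paper of Gawron and
Faliszewski~\cite{gf}. Misra and Sonar~\cite{ms} proved $\np$-hardness
and $\mathrm{W[2]}$-hardness of the robustness radius problem for
approval-based CC. We know of no earlier completeness result for the
robustness radius of an $\np$-hard Thiele rule.

Sonar, Dey, and Misra~\cite{sdm} showed that it is
$\thetatwo$-complete to decide if a candidate belongs to a winning CC
committee; their upper bound uses the fact that there are polynomially
many scores. Janeczko and Faliszewski~\cite{jf} proved that testing
uniqueness of the winning committee is $\conp$-hard for all concave
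Thiele rules other than AV. Our Lemma~\ref{lem:gadget} is a weighted
version of their construction, which in turn is close to one of Aziz
et al.~\cite{aggmmw}. Neoh and Teh~\cite{nt} recently showed that
polynomially many voters can encode exponentially large integers in
differences of PAV scores. Thus the precision issue that our upper
bound has to deal with does arise. The exchange argument in
Lemma~\ref{lem:exchange} is of a kind familiar from the analysis of
PAV~\cite{abcefw}, and the general idea that instances stable under
perturbations have useful structure is that of Bilu and
Linial~\cite{bl}.

The complement of \CT{} is known as \textsc{UOClique}. The question if
it is $\thetatwo$-complete under deterministic many-one reductions
goes back to Papadimitriou and Zachos~\cite{pz}, and Buhrman and
Thierauf~\cite{bt} constructed an oracle relative to which the answer
is negative. Randomized reductions to uniqueness problems are
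classical~\cite{vv,mvv,roh}, and we claim no novelty for the one in
Lemma~\ref{lem:isolation}.

\section{Preliminaries}

For a positive integer $t$, we let $[t]=\{1,\ldots,t\}$.

\subsection{Elections and Rules}

An election $E=(C,V)$ has $m$ candidates and $n\ge1$ voters, and voter
$v$ approves a set $A(v)\subseteq C$. A committee is a size-$k$ subset
of $C$. We assume that $1\le k<m$, since for $k=m$ the result cannot
change. We write $W-c+d$ for $(W\setminus\{c\})\cup\{d\}$.

A \emph{concave Thiele rule} $\calR$ is given by a sequence of
rational numbers $1=\omega_1\ge\omega_2\ge\cdots\ge0$, where
$\omega_j$ is computable in time polynomial in $j$. For a committee
$W$ and a voter $v$, we let
\[
  r_v(W)=|A(v)\cap W|,\qquad
  u_v(W)=\sum_{j=1}^{r_v(W)}\omega_j,\qquad
  \score_E(W)=\sum_{v\in V}u_v(W).
\]
The committees with the highest score are \emph{winning} and form the
set $\calR(E,k)$. All other committees are \emph{losing}.\footnote{In
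  \cite{fgk} the vector $(\omega_1,\ldots,\omega_k)$ may depend on
  $k$, with $\omega_2$ treated as a constant in the hardness proof.
  Theorems~\ref{thm:upper} and~\ref{thm:lower} and
  Corollaries~\ref{cor:compare} and~\ref{cor:notnp} cover such
  unit-decreasing rules too. The upper bound allows the vector to be
  part of the input, and for these rules Lemma~\ref{lem:gadget}
  depends on $\omega_2$ only.}

\subsection{Robustness Notions}

An \Add{} operation inserts one candidate into one approval set, a
\Remove{} operation deletes one candidate from one approval set, and a
\Swap{} operation replaces one member of an approval set with a
nonmember. Throughout, \Op{} is one of these three types.

\begin{definition}
  The \emph{radius} $\rad(E,k)$, for given $\calR$ and \Op{}, is the
  least number of \Op{} operations that turn $E$ into an election $E'$
  with $\calR(E',k)\ne\calR(E,k)$; it is $\infty$ if there is no such
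  $E'$. In the \RR{} problem we are given $E$, $k$, and an integer
  $B$, and we ask if $\rad(E,k)\le B$.
\end{definition}

Thus $B$ is an upper bound on the number of operations, as in the
algorithms of~\cite{fgk}. The radius is at least $1$, so we assume
that $B\ge1$. The number of operations needed to turn $E$ into a given
$E'$ is easily computed vote by vote and, if finite, is at most $nm$.

A change of the result can be recognized by looking at two committees
only, provided that one of them is known to be winning.

\begin{lemma}\label{lem:sign}
  Let $W\in\calR(E,k)$ and let $E'$ be an election with the same
  candidates. Then $\calR(E',k)\ne\calR(E,k)$ if and only if there is
  a committee $W'$ such that
  \begin{equation}\label{eq:sign}
    \operatorname{sgn}\big(\score_E(W)-\score_E(W')\big)\ne
    \operatorname{sgn}\big(\score_{E'}(W)-\score_{E'}(W')\big).
  \end{equation}
\end{lemma}
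\begin{proof}
  The left-hand sign is $0$ for $W'\in\calR(E,k)$ and $1$ for all
  other $W'$. The right-hand sign follows this pattern exactly if $W$
  is winning in $E'$ and ties there with precisely the members of
  $\calR(E,k)$.
\end{proof}

\begin{corollary}\label{cor:margin}
  Suppose that $\rad(E,k)>1$, $W$ is winning, and $W'$ is any
  committee. If a single \Op{} operation decreases
  $\score(W)-\score(W')$ by $x>0$, then
  $\score_E(W)-\score_E(W')>x$.
\end{corollary}

\subsection{Complexity Notions}\label{sec:complexity}

The classes $\thetatwo$ and $\fplog$ contain, respectively, the
languages and the functions computable in polynomial time with
logarithmically many queries to an $\np$ oracle. For $\thetatwo$ one
may equivalently allow polynomially many nonadaptive
queries~\cite{hem}. A \emph{metric reduction} from a function $f$ to a
function $g$ is a pair of polynomial-time maps $T_1,T_2$ with
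$f(x)=T_2(x,g(T_1(x)))$. Let $\cl(G)$ be the size of a largest clique
in a (nonempty) graph $G$. Computing $\cl(G)$ is $\fplog$-complete
under metric reductions~\cite{kre}, and deciding if
$\cl(G_1)\ge\cl(G_2)$ is $\thetatwo$-complete under many-one
reductions~\cite{wag,sv}.

\begin{definition}
  In \CT{} we are given a graph $G$ and we ask if it has at least two
  maximum cliques. In \GCT{} we are additionally given Boolean
  formulas $\varphi$ and $\psi$. The answer is \emph{yes} if $\psi$ is
  satisfiable, or if $\varphi$ is unsatisfiable and $G$ has at least
  two maximum cliques.
\end{definition}

A \emph{cost circuit} is a Boolean circuit of fan-in at most two with
$q$ distinct output gates; we count its inputs as gates. The cost of
an input string is the number of outputs that evaluate to~$0$. We
specify cost circuits by listing \emph{solutions} and their costs.
Each solution is encoded by exactly one string of a fixed polynomial
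length, solutions are recognizable in polynomial time, and their costs
are polynomial-time computable integers in $\{0,\ldots,q-1\}$, with
$q$ polynomially bounded. All other strings get cost $q$. Such a
circuit can be built in polynomial time, with the $i$-th output
telling if the cost is less than $i$.

The next lemma uses the standard consistency graph (cf.~\cite{fglss}).

\begin{lemma}\label{lem:circuit}
  Given a cost circuit, one can compute in polynomial time a graph
  whose maximum cliques are in bijection with the minimum-cost inputs.
\end{lemma}
\begin{proof}
  Let the circuit have $s$ gates. For each gate $\gamma$, create a
  vertex for every assignment of values to $\gamma$ and its
  predecessors that is consistent with the operation of $\gamma$. Join
  two vertices if they agree on all gates that both of them assign.
  Give each vertex weight $q+1$, plus $1$ if its gate is an output and
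  is assigned $1$. A clique has at most one vertex per gate. The
  cliques with $s$ vertices correspond bijectively to the inputs, and
  an input of cost $x$ gives weight $(q+1)s+q-x\ge(q+1)s$. Smaller
  cliques have weight at most $(q+1)(s-1)+q<(q+1)s$. Finally, replace
  each vertex of weight $w$ with $w$ mutually adjacent copies. A
  maximum clique contains all or none of the copies of each vertex.
\end{proof}

\section{Structure of Robust Elections}\label{sec:structure}

In this section we fix an election $E$, a committee size $k$, and
nonincreasing, nonnegative weights $\omega_1,\ldots,\omega_k$. We let
$N=nk$. Our goal is to replace scores with short keys that are
accurate enough whenever the radius exceeds $1$.

It is convenient to count the points that a committee fails to
collect. For $j\in[k]$, let $n_j(W)$ be the number of voters $v$ with
$r_v(W)<j\le|A(v)|$, and let
\[
  \loss(W)=\sum_{j=1}^k\omega_j\,n_j(W).
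\]
The sum $\score_E(W)+\loss(W)$ does not depend on $W$, so the winning
committees are those of minimum loss. We round losses to the grid
\[
  \Gamma=\{\,i\omega_j/N^3 : j\in[k],\ i\in\{0,\ldots,N^4\}\,\}.
\]
For $x\ge0$, let $\rnd{x}$ be the largest element of $\Gamma$ that
does not exceed $x$. Suppose that $x=\sum_{j}\omega_jz_j>0$ for some
integers $0\le z_j\le n$, and let $j$ be the first index with $z_j>0$.
Then $0<\omega_j\le x\le N\omega_j$. All multiples of $\omega_j/N^3$
in this range belong to $\Gamma$, and so
\begin{equation}\label{eq:round}
  \rnd{x}>0\qquad\text{and}\qquad x-\rnd{x}<\rnd{x}/N^3 .
\end{equation}

The key of a committee $W$ has two components. The first one is
$\rho_1(W)=\rnd{\loss(W)}$. Call an index $j\in[k]$ \emph{light} for
$W$ if $\omega_j<\rho_1(W)/N^2$, and \emph{heavy} otherwise. The
second component records the light part of the loss on its own scale:
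\[
  \light(W)=\sum_{j\text{ light for }W}\omega_j\,n_j(W),\qquad
  \rho_2(W)=\rnd{\light(W)}.
\]
We let $\rank(W)$ be the position of $(\rho_1(W),\rho_2(W))$ in the
increasing lexicographic order of $\Gamma\times\Gamma$. The rank is
polynomial-time computable and is at most $k^2(N^4+1)^2$.

\begin{lemma}\label{lem:exchange}
  Let $W$ be winning, $c\in W$, and $d\notin W$. Suppose that voter
  $v_0$ approves $d$ but not $c$, and that
  $\omega_{r_{v_0}(W)+1}>0$. Then some voter $v$ approves $c$ but not
  $d$ and satisfies $\omega_{r_v(W)}\ge\omega_{r_{v_0}(W)+1}/n$.
\end{lemma}
\begin{proof}
  When we pass from $W$ to $W-c+d$, voter $v_0$ gains
  $\omega_{r_{v_0}(W)+1}$. Only voters $v$ who approve $c$ but not $d$
  can lose, and each of them loses $\omega_{r_v(W)}$. As $W$ is
  winning, these losses add up to at least the gain of $v_0$.
\end{proof}

\begin{theorem}\label{thm:rank}
  Let $\Op\in\{\Add,\Remove,\Swap\}$ and suppose that $\rad(E,k)>1$.
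  If $W$ is winning and $W'$ is losing, then $\rank(W)<\rank(W')$.
\end{theorem}
\begin{proof}
  Let $\Delta=\score_E(W)-\score_E(W')=\loss(W')-\loss(W)>0$. Rounding
  is monotone, so $\rho_1(W)\le\rho_1(W')$, and we may assume that
  both values equal some number $a$. Then the same indices are light
  for $W$ and $W'$. Let $\theta=a/N^2$. Applying~\eqref{eq:round} to
  $\loss(W')>0$, we get $a>0$ and $\Delta\le\loss(W')-a<a/N^3$. That
  is,
  \begin{equation}\label{eq:small}
    \Delta\le N\Delta<\theta .
  \end{equation}

  The loss of $W$ is at least $a$ and is a sum of at most $N$ weights.
  Hence there are a voter $v_0$ and an index $j$ with
  $r_{v_0}(W)<j\le\min(k,|A(v_0)|)$ and $\omega_j\ge a/N$. It follows
  that $\omega_{r_{v_0}(W)+1}\ge n\theta$ and that both
  $W\setminus A(v_0)$ and $A(v_0)\setminus W$ are nonempty. By
  Lemma~\ref{lem:exchange}:
  \begin{itemize}
  \item[$(*)$] For all $c\in W\setminus A(v_0)$ and
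    $d\in A(v_0)\setminus W$, there is a voter $v$ who approves $c$
    but not $d$ and has $\omega_{r_v(W)}\ge\theta$.
  \end{itemize}
  We show that for removing and swapping approvals this situation
  cannot occur, and that for adding approvals it implies
  $\rho_2(W)<\rho_2(W')$.

  \medskip\noindent\emph{Removing Approvals.}\quad
  Take $c\in W\setminus W'$. Some voter $v$ approves $c$ and has
  $\omega_{r_v(W)}\ge\theta$: if $v_0$ approves $c$, then we take
  $v=v_0$, and otherwise we use $(*)$. Removing $c$ from $A(v)$ lowers
  the score of $W$ by at least $\theta$ and does not affect $W'$.
  Corollary~\ref{cor:margin} gives $\Delta>\theta$,
  contradicting~\eqref{eq:small}.

  \medskip\noindent\emph{Swapping Approvals.}\quad
  Take $c\in W\setminus W'$ and $d\in W'\setminus W$. There are three
  cases:
  \begin{enumerate}
  \item If $v_0$ approves $c$ but not $d$, then we let $v=v_0$.
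  \item If $v_0$ does not approve $c$, then we keep $c$, redefine $d$
    to be any member of $A(v_0)\setminus W$, and obtain $v$ from
    $(*)$.
  \item If $v_0$ approves both, then we keep $d$, redefine $c$ to be
    any member of $W\setminus A(v_0)$, and obtain $v$ from $(*)$.
  \end{enumerate}
  In each case $c\in W$, $d\notin W$, voter $v$ approves $c$ but not
  $d$, and $\omega_{r_v(W)}\ge\theta$. Moreover, $c\notin W'$ or
  $d\in W'$. So moving the approval of $v$ from $c$ to $d$ lowers the
  score of $W$ by at least $\theta$ and does not lower the score of
  $W'$. Again, Corollary~\ref{cor:margin}
  contradicts~\eqref{eq:small}.

  \medskip\noindent\emph{Adding Approvals.}\quad
  Let $V^*$ be the set of voters who do not approve all the members of
  $W'\setminus W$. Adding a missing member of $W'\setminus W$ to the
  vote of $v\in V^*$ raises the score of $W'$ by $\omega_{r_v(W')+1}$
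  and does not affect $W$. By Corollary~\ref{cor:margin} (or
  trivially, if this weight is zero),
  \begin{equation}\label{eq:marginal}
    \omega_{r_v(W')+1}<\Delta\qquad\text{for all }v\in V^*.
  \end{equation}
  As $|W\setminus W'|=|W'\setminus W|$, every voter with
  $r_v(W)>r_v(W')$ belongs to $V^*$. For such a voter, monotonicity of
  the weights gives
  $u_v(W)-u_v(W')\le k\,\omega_{r_v(W')+1}<k\Delta$. Hence the
  positive differences $u_v(W)-u_v(W')$ sum to less than $N\Delta$.
  All the differences together sum to $\Delta>0$, so the absolute
  values of the negative ones also sum to less than $N\Delta$. In
  particular,
  \begin{equation}\label{eq:each}
    |u_v(W)-u_v(W')|<N\Delta<\theta\qquad\text{for all }v\in V.
  \end{equation}
  If a voter is counted in exactly one of $n_j(W)$ and $n_j(W')$, then
  his or her utilities for $W$ and $W'$ differ by at least $\omega_j$.
  Thus~\eqref{eq:each} shows that $n_j(W)=n_j(W')$ for every heavy
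  $j$. Consequently,
  \[
    \light(W')-\light(W)=\Delta .
  \]
  In particular, there is a light index. Let $p$ be the first one, and
  note that $0<\light(W')\le N\omega_p$.

  We claim that $\omega_p<N\Delta$. Take $d\in W'\setminus W$. There
  is a voter $v$ who does not approve $d$ and has $r_v(W)<p$. Indeed,
  if $v_0$ does not approve $d$, then we take $v=v_0$, because the
  index $r_{v_0}(W)+1$ is heavy. Otherwise, $(*)$ gives a voter $v$
  who does not approve $d$ and for whom the index $r_v(W)$ is heavy.
  Note that $v\in V^*$. If $r_v(W')<p$, then
  $\omega_p\le\omega_{r_v(W')+1}<\Delta$ by~\eqref{eq:marginal}.
  Otherwise $r_v(W)<p\le r_v(W')$, and
  $\omega_p\le u_v(W')-u_v(W)<N\Delta$ by~\eqref{eq:each}. This proves
  the claim.

  Finally, we apply~\eqref{eq:round} to $\light(W')$ and obtain
  \[
    \light(W')-\rho_2(W')<\light(W')/N^3\le\omega_p/N^2<\Delta .
  \]
  Hence $\rho_2(W')>\light(W')-\Delta=\light(W)\ge\rho_2(W)$.
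\end{proof}

In general, a committee of minimum rank does not have to be winning.
But if it is losing, then the radius is $1$, and this is all that we
need.

\begin{definition}
  A \emph{$B$-objection} to a committee $W$ is either a committee with
  a higher score in $E$, or a pair $(E',W')$ such that $E'$ can be
  obtained from $E$ by at most $B$ operations of type \Op{}
  and~\eqref{eq:sign} holds.
\end{definition}

Objections have polynomial size and can be verified in polynomial
time.

\begin{lemma}\label{lem:objection}
  Let $B\ge1$, let $\mathcal W$ be a family of committees that
  includes a winning one, and let $W$ have minimum rank in
  $\mathcal W$. Then $\rad(E,k)\le B$ if and only if there is a
  $B$-objection to~$W$.
\end{lemma}
\begin{proof}
  If $W$ is winning, then this is Lemma~\ref{lem:sign}. If $W$ is
  losing, then every winning committee is an objection to $W$, and
  $\rad(E,k)=1$ by Theorem~\ref{thm:rank}. So both conditions hold.
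\end{proof}

\section{Complexity of the Robustness Radius Problems}

We begin with the problem of computing the radius, for which we give
matching upper and lower bounds. Then we turn to the decision problem.

\subsection{Computing the Radius: Logarithmically Many Queries}

\begin{theorem}\label{thm:upper}
  For every concave Thiele rule $\calR$ and each
  $\Op\in\{\Add,\Remove,\Swap\}$, the radius can be computed in
  polynomial time with $O(\log(nm))$ queries to an $\np$ oracle. In
  particular, \RR{} is in $\thetatwo$. This holds even if the
  nonincreasing weights $\omega_1,\ldots,\omega_k$ are given in binary
  as part of the input.
\end{theorem}
\begin{proof}
  Deciding if some committee has at most a given rank is in $\np$, so
  binary search finds the minimum rank $\rho$ with $O(\log(nm))$
  queries. Deciding if some committee of rank $\rho$ has a
  $B$-objection is in $\np$ as well. By Lemma~\ref{lem:objection},
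  applied to the family of all committees, the answer is \emph{yes}
  exactly if $\rad(E,k)\le B$. A second binary search, over
  $B\in[nm]$, finds the radius or shows that it is infinite.
\end{proof}

\subsection{Computing the Radius: Hardness Results}

Let $\calR$ be a concave Thiele rule other than AV, and let $t$ be the
index such that $\omega_1=\cdots=\omega_t=1>\omega_{t+1}$. So $t=1$
for unit-decreasing rules. We first build elections whose radius we
know exactly.

A \emph{selection instance} consists of a set $X$, an integer $h$ with
$1\le h<|X|$, a function $\beta\colon X\to\{0,1,2\}$, and a set $P$ of
two-element subsets of $X$, called \emph{conflicts}. The value of a
size-$h$ set $S\subseteq X$ is
\[
  f(S)=\sum_{x\in S}\beta(x)-(2h+1)\cdot|\{e\in P: e\subseteq S\}|.
\]
Sets that contain a conflict have negative values. The \emph{gap} $g$
of the instance is the difference between the values of the best set
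and the second-best one; it is $0$ if there are two best sets. Note
that $g<(2h+1)(|P|+1)$.

\begin{lemma}\label{lem:gadget}
  There is a positive integer $\mu$, depending on $\calR$ and \Op{}
  only, with the following property. Given a selection instance with
  gap $g$ and a positive integer $T$ in unary, one can compute in
  polynomial time an election $E$ and a committee size $k$ such that
  \[
    \rad(E,k)=\max(1,\mu Tg).
  \]
  The election has $T\cdot\mathrm{poly}(|X|)$ voters, each approving
  at most $t+1$ candidates.
\end{lemma}
\begin{proof}
  Write $1-\omega_{t+1}=\kappa/D$ for positive integers
  $\kappa\le D$, and let $M=2TD(2h+1)(2|P|+1)$. The candidate set is
  $X\cup F$, where $F$ consists of $t-1$ new candidates, and
  $k=h+t-1$. There are two groups of voters:
  \begin{enumerate}
  \item For each conflict $\{x,y\}$, there are $2TD(2h+1)$ voters who
    approve $F\cup\{x,y\}$.
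  \item For each $x\in X$, there are \emph{private voters} of $x$, who
    approve $F\cup\{x\}$. We add so many of them that $x$ is approved
    by exactly $M+2T\kappa\beta(x)$ voters in total.
  \end{enumerate}
  Let $\Delta=2T\kappa g$. Each member of $X$ has at least
  $2TD(2h+1)(|P|+1)>\Delta$ private voters.

  Consider a size-$h$ set $S\subseteq X$ and the committee $F\cup S$.
  Each voter gets $t-1$ points for $F$ and one point for each approved
  member of $S$, except that a voter who approves two members of $S$
  gets $\kappa/D$ less. Therefore
  \[
    \score_E(F\cup S)=n(t-1)+hM+2T\kappa f(S).
  \]
  A committee that omits a member of $F$ contains at least two members
  $x,y$ of $X$. Replacing $x$ with the omitted candidate hurts no
  voter and gives one more point to each private voter of $y$. Such a
  committee is thus more than $\Delta$ points below the optimum.

  Let $W$ and $W'$ be the committees that correspond to the best set
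  and the second-best one. We have shown that $W$ is winning, that
  $W'$ has exactly $\Delta$ points fewer, and that every committee
  other than $W$ has at least $\Delta$ points fewer. Take
  $x\in W\setminus W'$ and $y\in W'\setminus W$. In the vote of a
  private voter of $x$, adding $y$ or removing $x$ decreases
  $\score(W)-\score(W')$ by $1$, and swapping $x$ for $y$ decreases it
  by $2$. There are more than $\Delta$ such voters and $\Delta$ is an
  even integer. By Lemma~\ref{lem:sign}, the radius is at most
  $\max(1,\Delta)$ for \Add{} and \Remove{}, and at most
  $\max(1,\Delta/2)$ for \Swap{}.

  On the other hand, one \Add{} or \Remove{} operation changes the
  difference between the scores of any two committees by at most $1$,
  and one \Swap{} changes it by at most $2$. So if $\Delta>0$, then
  $W$ remains the only winning committee after any smaller number of
  operations. The lemma holds with $\mu=2\kappa$ for \Add{} and
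  \Remove{}, and with $\mu=\kappa$ for \Swap{}.
\end{proof}

Given a graph $G$ with vertex set $[h]$, we define a selection
instance $I(G)$ as follows. We let
$X=\{x_1,\bar x_1,\ldots,x_h,\bar x_h\}$, with $\beta(x_i)=1$ and
$\beta(\bar x_i)=0$. The conflicts are the pairs $\{x_i,\bar x_i\}$
and the pairs $\{x_i,x_j\}$ for distinct nonadjacent vertices $i,j$. A
conflict-free set of size $h$ contains exactly one of $x_i,\bar x_i$
for each $i$. Such sets correspond bijectively to the cliques of $G$
(including the empty one), and the value of a set is the size of its
clique.

\begin{theorem}\label{thm:lower}
  For every concave Thiele rule other than AV and each
  $\Op\in\{\Add,\Remove,\Swap\}$, computing the radius is
  $\fplog$-complete under metric reductions. For unit-decreasing rules
  this holds even if each voter approves at most two candidates.
\end{theorem}
\begin{proof}
  Membership is Theorem~\ref{thm:upper}. For hardness, we reduce from
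  computing $\cl(G)$. Extend $I(G)$ with elements $z_1,\ldots,z_h$,
  where each $z_i$ has $\beta(z_i)=2$ and is in conflict with all the
  original elements. The only new conflict-free set of size $h$ is
  $\{z_1,\ldots,z_h\}$, and it has value $2h$. So the gap is
  $2h-\cl(G)\ge1$. Lemma~\ref{lem:gadget} with $T=1$ gives an election
  with radius $\mu(2h-\cl(G))$, from which we recover $\cl(G)$.
\end{proof}

In this reduction the winning committee is unique and is known in
advance. Hence computing the radius stays equally hard after the
result of the election has been announced.

\begin{corollary}\label{cor:compare}
  For every concave Thiele rule other than AV and each operation type,
  deciding if $\rad(E_1,k_1)\le\rad(E_2,k_2)$ is $\thetatwo$-complete
  under deterministic many-one reductions.
\end{corollary}
\begin{proof}
  Membership follows from Theorem~\ref{thm:upper}. Given graphs $G_1$
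  and $G_2$, add isolated vertices so that both have $h$ vertices, and
  apply the above reduction to each of them. The first radius is at
  most the second one exactly if $\cl(G_1)\ge\cl(G_2)$.
\end{proof}

\subsection{The Decision Problem: Equivalence with Clique Ties}

We say that the pair $(\calR,\Op)$ is \emph{saturating} if $\Op=\Add$
and some weight of $\calR$ is zero. What makes this case special is
that many unrelated committees can satisfy all the voters completely,
and then new approvals cannot tell them apart.

\begin{theorem}\label{thm:degree}
  Let $\calR$ be a concave Thiele rule other than AV and let
  $\Op\in\{\Add,\Remove,\Swap\}$. Under deterministic polynomial-time
  many-one reductions, \RR{} is equivalent to \GCT{} if $(\calR,\Op)$
  is saturating, and to \CT{} otherwise. Both equivalences also hold
  for the restriction to $B=1$.
\end{theorem}

The theorem follows from the next three propositions, in which $\calR$
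and \Op{} are as above. In the saturating case we let $\tau$ be the
last index with $\omega_\tau>0$; otherwise we let $\tau=1$.

\begin{proposition}\label{prop:tie}
  \CT{} reduces to \RR{} with $B=1$. For each fixed
  $\varepsilon\in(0,1)$, one can ensure that no-instances are mapped
  to elections whose radius is at least $n^{1-\varepsilon}$.
\end{proposition}
\begin{proof}
  The gap of $I(G)$ is $0$ if $G$ has two maximum cliques, and is at
  least $1$ otherwise. Lemma~\ref{lem:gadget} gives an election with
  radius $1$ in the former case and at least $T$ in the latter. It has
  $n\le Ts$ voters, where $s\ge2$ is polynomial in the size of $G$ and
  does not depend on $T$. For $T=s^{\lceil1/\varepsilon\rceil}$ we
  have $T\ge2$ and $n\le T^{1+\varepsilon}$, so
  $T\ge n^{1-\varepsilon}$.
\end{proof}

\begin{proposition}\label{prop:toclique}
  \RR{} reduces to \GCT{} if $(\calR,\Op)$ is saturating, and to \CT{}
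  otherwise.
\end{proposition}
\begin{proof}
  Let $(E,k,B)$ be the input. An election with radius greater than $1$
  can still have several winning committees, so we first need a way to
  single out one of them. Fix an order of the candidates, and say that
  $W'$ \emph{precedes} $W$ if the first candidate in their symmetric
  difference belongs to $W'$. Call $W$ \emph{canonical} if it is not
  preceded by any committee $W'$ that has the same score and satisfies
  $|W'\setminus W|\le\tau$. As $\tau$ is a constant, this can be
  tested in polynomial time. The first winning committee, $W_0$, is
  canonical.

  \medskip\noindent\emph{Claim.}\quad
  Suppose that $\rad(E,k)>1$. In the saturating case, suppose also
  that no committee has loss zero. Then $W_0$ is the only canonical
  winning committee.

  \medskip
  To prove the claim, let $W\ne W_0$ be winning. By
  Corollary~\ref{cor:margin}, no single operation decreases
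  $\score(W)-\score(W_0)$.

  In the nonsaturating case, let $d\in W_0\setminus W$ be the first
  candidate in the symmetric difference, and take any
  $c\in W\setminus W_0$. Suppose that some voter $v$ is worse off
  under $W-c+d$ than under $W$. Then $v$ approves $c$ but not $d$, and
  $\omega_{r_v(W)}>0$. Removing $c$ from $A(v)$, or swapping it for
  $d$, lowers the score of $W$ and does not lower that of $W_0$. If
  all the weights are positive, then adding $d$ to $A(v)$ raises the
  score of $W_0$ and not that of $W$. For each \Op{} we get a
  contradiction. So $W-c+d$ is winning. It precedes $W$, and hence $W$
  is not canonical.

  In the saturating case we have $\loss(W_0)>0$, so some voter $v$ has
  $r_v(W_0)<\min(k,\tau)$. This voter approves all of
  $W_0\setminus W$, as otherwise one added approval would raise the
  score of $W_0$ and not that of $W$. Thus $|W_0\setminus W|<\tau$
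  and, again, $W$ is not canonical. This proves the claim.

  Now form a cost circuit with the following solutions. For each
  canonical committee $W$ there is a solution $(W,\bot)$, and there is
  a solution $(W,o)$ for each $B$-objection $o$ to $W$. All of them
  have cost $\rank(W)$. Let $G$ be the graph from
  Lemma~\ref{lem:circuit}.

  If $\rad(E,k)\le B$, then by Lemma~\ref{lem:objection} a canonical
  committee of minimum rank has an objection. It gives two optimal
  solutions, so $G$ has at least two maximum cliques. Next, suppose
  that $\rad(E,k)>B$ and, in the saturating case, that no committee
  has loss zero. By the claim and Theorem~\ref{thm:rank}, $W_0$ is the
  only canonical committee of minimum rank, and by
  Lemma~\ref{lem:objection} it has no objection. So $G$ has a unique
  maximum clique. In the nonsaturating case we output $G$.

  In the saturating case we use the Cook--Levin theorem to compute two
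  formulas. Formula $\varphi$ is satisfiable exactly if some committee
  has loss zero, and $\psi$ is satisfiable exactly if some committee
  with loss zero has a $B$-objection. We output $(G,\varphi,\psi)$. If
  $\varphi$ is satisfiable, then the committees with loss zero are the
  winning ones, so by Lemma~\ref{lem:sign} we have $\rad(E,k)\le B$
  exactly if $\psi$ is satisfiable. If $\varphi$ is unsatisfiable,
  then so is $\psi$, and $\rad(E,k)\le B$ exactly if $G$ has at least
  two maximum cliques.
\end{proof}

\begin{proposition}\label{prop:guarded}
  If $(\calR,\Op)$ is saturating, then \GCT{} reduces to \RR{} with
  $B=1$.
\end{proposition}
\begin{proof}
  Let $(G,\varphi,\psi)$ be the input, where $G$ has $h$ vertices. We
  form a cost circuit with $q=2h+4$ outputs and three kinds of
  solutions:
  \begin{enumerate}
  \item Each satisfying assignment of $\varphi$ is a solution of cost
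    $0$.
  \item Each satisfying assignment of $\psi$, together with an
    arbitrary extra bit, is a solution of cost~$1$.
  \item Each clique $K$ of $G$ is a solution of cost $2(h+1-|K|)$.
  \end{enumerate}
  Let $s$ be the number of gates; by adding redundant non-input gates
  we ensure that $s\ge\tau$. Our election has candidates $\gamma^0$
  and $\gamma^1$ for each gate $\gamma$, representing its two values,
  and a set $F$ of $\tau-1$ further candidates. We let $k=s+\tau-1$
  and $H=q+1+\lceil1/\omega_\tau\rceil$. Every voter approves $F$. The
  voters, and their other approvals, are as follows:
  \begin{enumerate}
  \item For each gate $\gamma$, there are $H$ voters who approve
    $\gamma^0$ and $\gamma^1$.
  \item For each gate $\gamma$ and each assignment to $\gamma$ and its
    predecessors that is inconsistent with the operation of $\gamma$,
    there are $H$ voters who approve the candidates representing the
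    opposite values of these gates.
  \item For each output gate $\gamma$, there is one voter who approves
    $\gamma^1$.
  \end{enumerate}
  The \emph{deficit} of a committee is the amount by which its score
  falls short of $n(\omega_1+\cdots+\omega_\tau)$. It is nonnegative,
  also after adding approvals. A committee is \emph{proper} if it
  consists of $F$ and the values of all the gates on some input. Its
  deficit is then $\omega_\tau$ times the cost of this input, and one
  added approval lowers it by either $0$ or $\omega_\tau$.

  For each improper committee there are $H$ voters who approve fewer
  than $\tau$ of its members. Indeed, if the committee contains $F$,
  then it either omits both candidates of some gate, or picks one
  value per gate and contains an inconsistent assignment. If it omits
  a member of $F$, then it has at most $k<2s$ gate candidates, so for
  some gate it has at most one, and we take the voters of this gate
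  from the first group. Hence, even after one added approval, every
  improper committee has deficit at least
  $H\omega_\tau-1>q\omega_\tau$ and is losing. It remains to consider
  proper committees.

  Suppose that $\varphi$ is satisfiable. The winning committees have
  deficit zero and keep it after any addition. So one addition changes
  the result exactly if it brings the deficit of another committee to
  zero, which requires an input of cost $1$. If there is such an
  input, then exactly one voter approves fewer than $\tau$ members of
  its committee, and one added approval in this vote suffices. Thus
  the radius is $1$ exactly if $\psi$ is satisfiable.

  Suppose that $\varphi$ is unsatisfiable. If $\psi$ is satisfiable or
  $G$ has two maximum cliques, then there are two winning committees,
  $W$ and $W'$. As $W$ has positive deficit, some voter approves no
  member of $W\setminus F$. Adding a member of $W\setminus W'$ to this
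  vote breaks the tie, so the radius is~$1$. Otherwise, one proper
  committee leads all the others by at least $2\omega_\tau$, and the
  radius exceeds~$1$.
\end{proof}

\subsection{The Decision Problem: Beyond NP}

Fixing $G$ to be a graph with two maximum cliques shows that \GCT{} is
both $\np$-hard and $\conp$-hard. So in the saturating case our
problem is not in $\np$ unless $\np=\conp$. To cover all the cases, we
use the isolation lemma of Mulmuley, Vazirani, and
Vazirani~\cite{mvv}: if the elements of $[\ell]$ get independent,
uniformly random weights from $[R]$, then any fixed nonempty family of
subsets of $[\ell]$ has a unique minimum-weight member with
probability at least $1-\ell/R$. We include its standard application
for completeness.

\begin{lemma}\label{lem:isolation}
  For each $L\in\thetatwo$ and each constant $\varepsilon>0$, there is
  a randomized polynomial-time map that sends every $x\in L$ to a
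  yes-instance of \CT{}, and sends every $x\notin L$ to a no-instance
  with probability at least $1-\varepsilon$.
\end{lemma}
\begin{proof}
  Take a machine that decides $L$ with nonadaptive satisfiability
  queries. A solution consists of a set $J$ of its queries on $x$ and
  a satisfying assignment for each member of $J$, encoded together in
  $\ell$ bits, and of an extra bit $z$. We allow $z=1$ only if the
  machine accepts when told that exactly the queries in $J$ are
  satisfiable. Let $R$ be the least power of two with
  $R\ge\ell/\varepsilon$, and give the $\ell$ positions random weights
  from $[R]$. The cost of a solution is $\ell R+1$ times the number of
  queries outside $J$, plus the weight of the positions set to $1$. In
  every optimal solution, $J$ is the set of satisfiable queries. If
  $x\in L$, then $z$ is unconstrained and there are at least two
  optimal solutions. If $x\notin L$, then $z=0$ and the optimal
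  solution is unique with probability at least $1-\varepsilon$. We
  finish by applying Lemma~\ref{lem:circuit}.
\end{proof}

\begin{corollary}\label{cor:notnp}
  For every concave Thiele rule $\calR$ other than AV and each
  operation type \Op{}, \RR{} is $\thetatwo$-complete under randomized
  many-one reductions with arbitrarily small constant one-sided error.
  Unless the polynomial hierarchy collapses, it is not in $\np$, and
  it cannot be solved in polynomial time with a constant number of
  $\np$ queries. All of this holds already for $B=1$.
\end{corollary}
\begin{proof}
  Completeness follows from Theorem~\ref{thm:upper},
  Lemma~\ref{lem:isolation}, and Proposition~\ref{prop:tie}. If the
  problem were in $\np$, then the reduction from unsatisfiability
  would give $\conp\subseteq\mathrm{AM}$, which collapses the
  polynomial hierarchy~\cite{bhz}.

  For the statement about queries, let $\mathcal P_i$ be the class of
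  languages decidable in polynomial time with $i$ nonadaptive $\np$
  queries. Rohatgi~\cite{roh} proved that the polynomial hierarchy
  collapses if a many-one complete language for $\mathcal P_i$ has a
  randomized many-one reduction to a language in $\mathcal P_{i-1}$
  with error probability at most $1/(i+1)-1/\mathrm{poly}$. A problem
  solvable with a constant number of queries is in $\mathcal P_{i-1}$
  for some $i\ge2$. As $\mathcal P_i\subseteq\thetatwo$, our reduction
  with $\varepsilon=1/(2i+2)$ is then of this kind.
\end{proof}

\section{Conclusion and Further Work}

For each concave Thiele rule other than AV and each of the three
operations, we have shown that computing the robustness radius is
$\fplog$-complete, and we have identified the decision problem up to
many-one equivalence. In particular, the $\np$-hardness result of
Faliszewski, Gawron, and Kusek cannot be extended to
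$\np$-completeness unless the polynomial hierarchy collapses. The
proof of Theorem~\ref{thm:rank} uses monotonicity of the weights in
several places, and we do not know how far the upper bound extends to
nonconcave Thiele rules. It would also be interesting to find the
exact complexity of counting the perturbations that preserve the
result.

\end{document}
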